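# Teacher-Student Gradient Flow with the Squared Loss: Sharp Split Cones, Random Initialization, and Spurious Minima

Claude

*Autonomous unpublished manuscript*

We analyze spherical population gradient flow for $n$ unit-norm student neurons learning $k\ge n$ orthonormal teacher neurons in $\mathbb R^d$. The activation is even, with information exponent $\rho\ge4$. Ottlik studied convergence from "split-cone" initializations after dividing the student repulsion by $n$. We prove exponential convergence for every repulsion weight $\lambda\in[0,1]$, including the unmodified squared loss $\lambda=1$, from cones of radius of order $\min\{1,(\lambda n)^{-1/\rho}\}$. This order is optimal when $n<k$. For the unmodified loss we then dispense with the cones. If $d\ge k\,n^{3+4/(\rho-2)}$ up to logarithms, a uniformly random initialization converges to a global minimum with high probability, without any spare neuron. We identify the limit and the time at which each teacher is learned. Almost sure convergence is false: for Hermite activations, spurious local minima exist whenever $\rho\ge6$ and $n\ge2$, or $\rho=4$ and $n\ge4$.

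## 1 Introduction

Two questions motivate this work. (1) How close must each student neuron start to its own teacher for the squared loss to keep that assignment? (2) Can training find an assignment by itself when the student has no spare neurons?

Both questions concern the repulsion between students. Repulsion stops two students from copying the same teacher. However, many small repulsive forces can add up and expel a well-placed student, and repulsion can balance attraction at a suboptimal equilibrium. We quantify these three effects.

### 1.1 Related works

Our starting point is the manuscript of Ottlik, which introduces tight-balance critical points and split-cone initializations for the Hermite activation $H_\rho$. Its general convergence result (Lemma 3.2 there) scales the repulsion by $1/n$ and assumes
$$w_i^\top v_i>2^{-1/2}+\bigl(40(\rho-3.9)\bigr)^{-1}\quad\text{for all } i. \tag{1}$$
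It leaves open convergence rates, other activations, and global convergence in the toy model $n=k=d=2$. We borrow its strategy of finding a forward invariant set.

Şimşek et al. (2024) treat the correlation loss, under which students do not interact and order $k\log k$ of them are used to cover the teachers. Ben Arous et al. (2024) show that a greedy maximum selection governs recovery in multi-spiked tensor PCA, with the estimators constrained to be orthogonal.

Ren et al. (2025) obtain greedy selection and sharp transition times under the squared loss, using the fact that a learned teacher cancels from the residual. This is the closest work to our Theorem 3.5, and we use both ideas. They allow online SGD and unequal teacher weights, which we do not. Their students have trainable norms, start at scale $d^{-C}$, and are logarithmically over-parameterized, and their teacher has width at most $d^c$ for a small $c$. Yarotsky et al. (2026) also derive greedy matching for vanishing initialization. Small initialization suppresses the interaction between students that have not yet converged. In our model that interaction is present at full strength from the start. Zhou et al. (2026) handle standard initialization and low-degree Hermite components, for a slightly modified flow with at least $d^3$ students.

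Arjevani and Vinograd (2023) study critical points of symmetric tensor decomposition without the norm constraint.

### 1.2 Our model

Throughout, $n\le k\le d$, the teachers are $v_l=e_l$ for $l\le k$, and the students are $w_i\in\mathbb S^{d-1}$. Write $w_{il}=w_i^\top e_l$ and $G_{ij}=w_i^\top w_j$.

Let $\sigma=\sum_s\hat\sigma_sH_s$ be even and nonconstant, with $\hat\sigma_2=0$ and $\sum s^2\hat\sigma_s^2<\infty$. Let $\rho\ge4$ be its least positive Hermite degree, and put $p=\rho-1$. For unit $w,v$ and standard Gaussian $x$,
$$\mathbb E[\sigma(w^\top x)\sigma(v^\top x)]=g(w^\top v),\qquad g(t)=\sum_s\hat\sigma_s^2t^s$$
(O'Donnell, 2021, Proposition 11.31). We consider
$$L_\lambda(W)=\lambda\sum_{i<j}g(G_{ij})-\sum_{i\le n}\sum_{l\le k}g(w_{il}),\qquad 0\le\lambda\le1.$$
Up to an additive constant, $L_1$ is the squared loss $\frac12\mathbb E\big(\sum_i\sigma(w_i^\top x)-\sum_l\sigma(v_l^\top x)\big)^2$. The correlation loss is $L_0$, and Ottlik's rescaled loss is $L_{1/n}$.

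Write $f=g'=\sum_{s\ge\rho}c_st^{s-1}$, where $s$ is even and $c_s\ge0$. Rescaling time, we assume $c_\rho=1$. Then $f$ is odd and increasing, and on $[-1,1]$
$$|t|^p\le|f(t)|\le|t|^p(1+Ct^2),\qquad |f'(t)|\le C|t|^{p-1}.$$
Constants $C,c>0$ depend only on $\sigma$. The *Hermite case* is $f(t)=t^p$.

For $\lambda>0$, the global minima are exactly the configurations in which the students copy distinct teachers up to sign. Indeed, these are the configurations that minimize both sums in $L_\lambda$.

### 1.3 Contributions

In section 2 we construct spurious local minima from tight-balance pairs. In section 3 we settle the toy model question and then prove our two main results.

- **Split cones (Theorems 3.2 and 3.3).** We remove the $1/n$ scaling, give an exponential rate, and find the optimal order of the cone radius for $n<k$.
- **Random initialization (Theorem 3.5).** In high dimension we remove both the scaling and the favorable initialization.

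We also show that condition (1) is insufficient for large $\rho$ (Proposition 3.4). Section 4 relates the results to tensor decomposition. The appendices contain complete proofs.

## 2 Critical point analysis

### 2.1 Derivative

The spherical gradient flow of $L_\lambda$ is
$$\dot w_i=\sum_{l\le k}f(w_{il})e_l-\lambda\sum_{j\ne i}f(G_{ij})w_j-m_iw_i,\tag{2}$$
where
$$m_i=\sum_{l\le k}w_{il}f(w_{il})-\lambda\sum_{j\ne i}G_{ij}f(G_{ij}).$$
It commutes with relabeling students or teachers and with changing the sign of a student.

For the rest of this section we take the Hermite case with $\lambda=1$. Let $A_{ii}=m_i$ and $A_{ij}=G_{ij}^p$. For tangent vectors $\xi_i\perp w_i$, put $\xi^l=(\xi_{il})_{i\le n}$. Differentiating twice along geodesics gives
$$\operatorname{Hess}(\xi)=\sum_{l\le d}(\xi^l)^\top A\xi^l-p\sum_{i,\;l\le k}w_{il}^{p-1}\xi_{il}^2+p\sum_{i<j}G_{ij}^{p-1}(\xi_i^\top w_j+\xi_j^\top w_i)^2.\tag{3}$$

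### 2.2 Tight-balance minima

**Theorem 2.1 (One pair).** *If $\rho\ge6$ and $n\ge2$, then $L_1$ has a non-global local minimum with positive definite Hessian. It has the form $w_{1,2}=ae_1\pm be_2$ and $w_i=e_i$ for $i\ge3$.*

*Proof Sketch.* The critical point equation has a root with $\frac1{3\rho}<b^2<\frac2{3\rho}$. In this range the repulsive and attractive terms are both convex in the plane of the pair. See appendix A.1. □

### 2.3 Generalizing tight-balance minima

For $\rho=4$ the tight-balance pair of the toy model is a degenerate saddle (appendix B.1). Two pairs can stabilize each other by splitting along the same teacher.

**Theorem 2.2 (Two pairs).** *If $\rho=4$ and $n\ge4$, then $L_1$ has a non-global local minimum with positive definite Hessian. It has the form $w_{1,2}=ae_1\pm be_3$, $w_{3,4}=ae_2\pm be_3$, and $w_i=e_i$ for $i\ge5$.*

*Proof Sketch.* Symmetry reduces the positivity of (3) to that of quadratic forms in two variables. See appendix A.2. □

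Under either theorem, a uniformly random initialization fails with positive probability.

## 3 Dynamics

### 3.1 Toy model dynamics

By Theorem 2.1, almost sure global convergence fails in the toy model for every $\rho\ge6$. It holds in the remaining case.

**Proposition 3.1.** *Take the Hermite case with $\rho=4$, $\lambda=1$ and $n=k=d=2$. The flow converges to a global minimum if and only if $|w_{11}(0)|\ne|w_{21}(0)|$.*

*Proof Sketch.* In sum and difference angles the flow is a planar polynomial system. Its tight-balance point attracts only an invariant edge of the phase space. See appendix B.1. □

### 3.2 Split-cone initialization convergence

Let $\theta_i$ be the angle between $w_i$ and $v_i$. Put
$$\Phi=\sum_{i\le n}\sin^\rho\theta_i,\qquad \varphi=\frac{\sqrt5-1}2,\qquad \kappa=\frac{f(\sqrt\varphi)}{\sqrt\varphi}.$$

**Theorem 3.2 (Split cones).** *Let $0\le\lambda\le1$. Suppose that initially*
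$$w_i^\top v_i\ge\sqrt\varphi\approx0.786\ \text{ for all } i,\qquad \lambda\Phi\le\frac\rho2\varphi^\rho.\tag{4}$$
*Then (4) holds at all times, and $\Phi(t)\le e^{-\rho\kappa t/8}\Phi(0)$. In particular, $w_i\to v_i$ for all $i$ whenever the initial angles are acute and*
$$\max_i\sin\theta_i\le\varphi\min\Big\{1,\Big(\frac{\rho}{2\lambda n}\Big)^{1/\rho}\Big\}.$$

*Proof Sketch.* We maximize the outward force of student $j$ on student $i$ over all values of $G_{ij}$. The maximum is at most a constant times $w_{ji}^\rho$. These quantities sum to at most $\Phi$, with no factor of $n$. See appendix B.2. □

**Theorem 3.3 (Optimality of the radius).** *There is $C=C(\sigma)$ with the following property. If $n<k$, $\lambda\le1$ and $\lambda n\ge C$, then the set*
$$\{\theta_i<\pi/2\ \text{ and }\ \sin\theta_i\le C(\lambda n)^{-1/\rho}\ \text{ for all } i\}$$
*contains an initialization from which $w_1\to v_{n+1}$. It also contains one that converges to no global minimum.*

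*Proof Sketch.* We tilt students $2,\dots,n$ slightly in a common direction. Before they relax, their combined repulsion pushes student 1 into the cone of an unused teacher. See appendix B.3. □

Thus, for $n<k$, cones of a radius independent of $n$ work precisely when $\lambda=O(1/n)$. For the unmodified loss the radius is $\Theta(n^{-1/\rho})$.

For $\lambda=1/n$ the second condition in (4) follows from the first. At $\rho=4$ we therefore lower the threshold in (1) from $0.957$ to $0.786$. For $\rho\ge6$ the threshold stated in (1) is below ours. However, its proof restricts $G_{ij}$ to values below $1/2$, which need not hold in those cones, and the statement fails for large $\rho$.

**Proposition 3.4.** *Take the Hermite case with $n=2$, $k=d=3$ and $\lambda=1/2$. There is a fixed initialization with $w_{11},w_{22}>2^{-1/2}$ from which $w_1\not\to v_1$ for every sufficiently large even $\rho$.*

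*Proof Sketch.* For large $\rho$ the largest inner product drives the flow. A short repulsive phase moves $w_1$ across the bisector of $v_1$ and $v_3$. See appendix B.4. □

### 3.3 Random initialization convergence

The *greedy matching* of a nonnegative $n\times k$ matrix repeatedly selects the largest remaining entry and deletes its row and column. Let $\pi:[n]\to[k]$ be the greedy matching of $(|w_{il}(0)|)$. Define
$$T_i=\frac{|w_{i\pi(i)}(0)|^{2-\rho}}{\rho-2}.$$
In the next theorem, $\theta_i$ is the angle between $w_i$ and $\operatorname{sign}(w_{i\pi(i)}(0))\,v_{\pi(i)}$.

**Theorem 3.5 (Random initialization).** *There is $C=C(\sigma)$ with the following property. Let $\lambda=1$, $0<\delta<1/2$, $n\le k$, and*
$$d\ge k\,n^{3+4/(\rho-2)}\Big(\frac{\log(2k/\delta)}{\delta}\Big)^{C}.$$
*Initialize the students independently and uniformly on the sphere. With probability at least $1-\delta$, every $\theta_i$ tends to $0$, so the flow converges to a global minimum. On the same event:*

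1. *$\cos\theta_i(t)\le1/2$ for $t\le(1-\delta/n)T_i$;*
2. *$\sin\theta_i(t)\le C\log(2k/\delta)/d$ for $t\ge(1+\delta/n)T_i$;*
3. *$\max_i\sin\theta_i(t)\le e^{-(t-T)/4}$ for $t\ge T:=(1+\delta/n)\max_iT_i$.*

Up to logarithms, the theorem covers $n=k\le d^{1/6}$ for every $\rho$, and teachers of width linear in $d$ when $n$ is fixed.

*Proof Sketch.* Each selected overlap beats its competitors by a relative margin of about $1/n$. Its student therefore arrives first and cancels that teacher's attraction on the others. The main difficulty is to control the overlaps between students during the long plateau. We remove the two assigned coordinates from $G_{ij}$ and show that the remainder is damped, first by the repulsion and later by the spherical constraint. See appendix B.5. □

### 3.4 Squared versus correlation loss

In the Hermite case with $\lambda=0$, each student converges to its nearest teacher (Şimşek et al., 2024). For $n=k$, all teachers are then found with probability $k!/k^k$, in every dimension. Under the squared loss this probability tends to $1$ as $d\to\infty$ with $k$ fixed. By section 2, it is strictly below $1$ in every dimension when $k\ge4$.

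## 4 Broader connections

In the Hermite case, $L_1$ is an increasing affine function of $\|\sum_iw_i^{\otimes\rho}-\sum_lv_l^{\otimes\rho}\|_F^2$. For $\rho=4$ and $n=k=d$, Ge et al. (2015) left open whether this unit-norm objective has the strict saddle property, and designed a different objective. Appendix B.1 shows that the property fails for $d=2$. Theorem 2.2 shows that the objective has spurious minima for every $d\ge4$.

## 5 Discussion and future directions

We do not claim that the power of $n$ in Theorem 3.5 is optimal, and random initialization with $n=k=d$ remains open. The upper bound on the cone radius uses an unused teacher, so it does not cover $n=k$. We have not decided whether (1) suffices for moderate $\rho\ge6$. For $\rho=4$ and $n\in\{2,3\}$, we have not decided almost sure convergence beyond the toy model. Odd activations and activations with a quadratic component are not covered.

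## References

Y. Arjevani and G. Vinograd. Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886, 2023.

G. Ben Arous, C. Gerbelot, and V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650, 2024.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. arXiv:1503.02101, 2015.

R. O'Donnell. *Analysis of Boolean Functions*. 2021 edition.

B. Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. arXiv:2411.08798, 2024.

D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

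M. Zhou, W. Xu, S. S. Du, and M. Fazel. Learning orthogonal multi-index models beyond small initialization: incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.

## A Critical point analysis proofs

In both constructions, a student $w_i=e_i$ is orthogonal to all the others. It is stationary and contributes exactly $\|\xi_i\|^2$ to (3), so we may ignore it. In this appendix we write
$$q=b^2,\qquad P=a^2=1-q,\qquad \gamma=1-2q.$$
A configuration in the teacher span is critical if and only if $AW=W^{\circ p}$ for some choice of the diagonal of $A$. Here $W$ has rows $w_i$ and the power is entrywise. That diagonal is then $(m_i)$. Neither configuration below is a global minimum, since $0<q<1/2$.

### A.1 Proof of Theorem 2.1

The nonzero columns of $W$ are $a(1,1)$ and $b(1,-1)$. With constant diagonal $m$, criticality means $m+\gamma^p=a^{\rho-2}$ and $m-\gamma^p=b^{\rho-2}$. This is solvable exactly when
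$$2(1-2q)^{\rho-1}=(1-q)^{\rho/2-1}-q^{\rho/2-1}.$$
At $q=\frac1{3\rho}$ the left side is at least $2e^{-2/3}>1$. At $q=\frac2{3\rho}$ it is at most $2e^{-10/9}<2/3$, while the right side is at least $1-\rho q/2=2/3$. Fix a root between these values. Note that $q\le1/9$.

The matrix $A$ has eigenvalues $a^{\rho-2}$ and $b^{\rho-2}$. Coordinates $l\ge3$ enter (3) only through $(\xi^l)^\top A\xi^l$, which is positive definite.

In the plane of the pair, let $\alpha_1,\alpha_2$ be the angular velocities. The Hessian there is
$$\big[a^{\rho-2}(1-\rho q)+b^\rho-pa^2b^{\rho-2}\big](\alpha_1^2+\alpha_2^2)+\gamma^{\rho-2}\big[4\rho q(1-q)-1\big](\alpha_1-\alpha_2)^2.$$
The first bracket is at least $a^{\rho-2}(\frac13-p\,8^{1-\rho/2})$, which is positive for $\rho\ge6$. The second is at least $\frac43\cdot\frac89-1>0$. □

### A.2 Proof of Theorem 2.2

Here $G_{12}=G_{34}=\gamma$, $G_{13}=G_{24}=q$ and $G_{14}=G_{23}=-q$. With constant diagonal $m$, the eigenvalues of $A$ are:

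- $m+\gamma^3$ on $(1,1,0,0)$ and $(0,0,1,1)$;
- $m-\gamma^3+2q^3$ on $(1,-1,1,-1)$;
- $m-\gamma^3-2q^3$ on $(1,-1,-1,1)$.

Criticality requires the first two values to be $P$ and $q$. This is solvable exactly when
$$2\gamma^3-\gamma=2q^3.$$
Comparing the two sides at the endpoints gives a root with $2^{-1/2}<\gamma<3/4$, so $q<0.15$. The last eigenvalue is then $q-4q^3>0$. Hence $A\succ0$, which handles the coordinates $l\ge4$.

Parameterize the remaining tangent vectors by
$$\xi_{1,2}=(t\pm s)(ae_3\mp be_1)+(r\pm u)e_2,$$
$$\xi_{3,4}=(t'\pm s')(ae_3\mp be_2)+(r'\pm u')e_1.$$
Put $\omega=q-2q^3$. For $v=(y+z,\,y-z,\,y'+z',\,y'-z')$,
$$\tfrac12v^\top Av=P(y^2+y'^2)+\omega(z^2+z'^2)+4q^3zz'.$$
The columns $\xi^1,\xi^2,\xi^3$ have $(y,z,y',z')$ equal to $(-bs,-bt,r',u')$, $(r,u,-bs',-bt')$ and $a(t,s,t',s')$, respectively.

The second term of (3) is $-12Pq(t^2+s^2+t'^2+s'^2)$. In the third term, the pairs $\{1,2\}$ and $\{3,4\}$ give $48\gamma^2Pq(s^2+s'^2)$, and the other pairs are nonnegative. Therefore
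$$\tfrac12\operatorname{Hess}\ge Q(t,u')+Q(t',u)+P(r^2+r'^2)+P\big[(\omega-5q+24\gamma^2q)(s^2+s'^2)+4q^3ss'\big],$$
where
$$Q(t,u)=(P^2+q\omega-6Pq)t^2-4bq^3tu+\omega u^2.$$

The form in $(s,s')$ is positive definite, because $\omega-5q+24\gamma^2q>7q>2q^3$. Next,
$$P^2+q^2-6Pq=2\gamma^2-1=2q^3/\gamma.$$
So the coefficient of $t^2$ in $Q$ is $2q^3(1/\gamma-q)\ge2q^3$. Since $\omega\ge q/2$, the determinant of $Q$ is at least $q^4-4q^7>0$. □

## B Dynamics proofs

Derivatives of norms, absolute values and maxima are taken almost everywhere.

### B.1 Proof of Proposition 3.1

Write $w_i=(\cos\psi_i,\sin\psi_i)$, $x=\cos2(\psi_1-\psi_2)$ and $y=\cos2(\psi_1+\psi_2)$. Then
$$16L_1=x^2+2x(1-y)+\text{const}.$$
The gradients of $x$ and $y$ are orthogonal, with squared norms $8(1-x^2)$ and $8(1-y^2)$. Hence
$$\dot x=-(1-x^2)(x+1-y),\qquad \dot y=x(1-y^2).$$
The global minima are the finitely many configurations with $x=y=-1$. The condition $|w_{11}|=|w_{21}|$ means $x=1$ or $y=1$. Both sets are invariant, which proves necessity.

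Now let $x(0),y(0)<1$, and suppose that $x\ge0$ forever. Then $\dot x\le-(1-x(0)^2)(x+1-y)$, so both $x$ and $1-y$ are integrable in time. But $\frac d{dt}\log(1-y)\ge-2x$ keeps $1-y$ bounded away from zero, a contradiction.

Thus $x(t_0)<0$ for some $t_0$. Let $\eta=\min\{-x(t_0),1-y(t_0)\}$. The set $\{x\le-\eta/2,\ y\le1-\eta\}$ is forward invariant. In it $y\to-1$. Eventually $x+1-y\ge1/2$, and so $x\to-1$. □

The tight-balance point is $(x,y)=(0,1)$. There $x(1-y)$ vanishes to third order in the angles, so the Hessian is positive semidefinite. The loss decreases along $x=-(1-y)$, so the point is a degenerate saddle.

### B.2 Proof of Theorem 3.2

Assume that (4) holds at some time. Fix $i$, and put $x=w_{ii}$ and $q_i=1-x^2$. Since $\varphi+\varphi^2=1$, we have $x^2\ge\varphi$ and $q_i\le\varphi^2$. By (2),
$$\dot x=\sum_sc_s\Big[x^{s-1}-x\sum_{l\le k}w_{il}^s-\lambda\sum_{j\ne i}\big(G_{ij}^{s-1}w_{ji}-xG_{ij}^s\big)\Big].$$
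For even $s\ge\rho$ and real $y$, one-variable calculus gives
$$\max_{G\in\mathbb R}\,(G^{s-1}y-xG^s)=\beta_s\frac{y^s}{x^{s-1}},\qquad \beta_s=\frac1s\Big(1-\frac1s\Big)^{s-1}\le\frac{27}{64\rho}.$$
Also $\sum_{l\ne i}w_{il}^s\le q_i^{s/2}$. Since $\dot q_i=-2x\dot x$,
$$\dot q_i\le2\sum_sc_s\Big[-q_ix^2\big(x^{s-2}-q_i^{s/2-1}\big)+\lambda\beta_sx^{2-s}\sum_{j\ne i}w_{ji}^s\Big].$$

For the attractive part,
$$x^2(x^{s-2}-q_i^{s/2-1})\ge\varphi^{s/2}(1-\varphi^{s/2-1})\ge\varphi^{s/2-1}\varphi^3.$$
For the repulsive part, $|w_{ji}|\le\varphi$ gives
$$x^{2-s}w_{ji}^s\le\varphi^{s/2-1}\varphi^{2-\rho}w_{ji}^\rho.$$
Put $S_i=\sum_{j\ne i}w_{ji}^\rho$, and note that $\kappa=\sum_sc_s\varphi^{s/2-1}$. We obtain
$$\dot q_i\le2\kappa\Big[-\varphi^3q_i+\frac{27\lambda}{64\rho}\varphi^{2-\rho}S_i\Big],\qquad \sum_iS_i\le\sum_jq_j^{\rho/2}=\Phi.\tag{5}$$

Multiply by $\frac\rho2q_i^{\rho/2-1}$ and sum over $i$. Using $q_i^{\rho/2-1}\le\varphi^{\rho-2}$ and $\varphi^3>0.236$,
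$$\dot\Phi\le-\rho\kappa\Big(\varphi^3-\frac{27}{256}\Big)\Phi\le-\frac{\rho\kappa}8\Phi.$$
If $q_i=\varphi^2$, then (5) and $\lambda S_i\le\frac\rho2\varphi^\rho$ give
$$\dot q_i\le2\kappa\varphi^2\Big(\frac{27}{128}-\varphi^3\Big)<0.$$
So the flow points strictly inward at every active constraint of (4). The set (4) is therefore forward invariant, and the decay of $\Phi$ follows. □

### B.3 Proof of Theorem 3.3

Define $\nu$ by $\lambda(n-1)\nu^\rho=1$, and let $E=\operatorname{span}(e_1,e_{n+1})$. For a constant $R$ chosen below, initialize
$$w_1=e_1,\qquad w_j=\sqrt{1-\nu^2R^2}\,e_j+\nu Y_0\quad(2\le j\le n),$$
where $Y_0=R(\cos\frac\pi8\,e_1-\sin\frac\pi8\,e_{n+1})$. By permutation symmetry the solution has the form
$$w_1=u+\lambda\nu^2y\sum_{j=2}^ne_j,\qquad w_j=\alpha e_j+\nu Y+\lambda\nu^\rho z\sum_{2\le h\le n,\;h\ne j}e_h,$$
with $u,Y\in E$ and $\alpha,y,z\in\mathbb R$.

The following estimates hold as $\nu\to0$ on bounded sets of $(u,Y,y,z)$, uniformly in $n$ and $\lambda$:
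$$\alpha=1+O(\nu^2),\qquad G_{1j}=\nu\,u^\top Y+O(\nu^2),\qquad G_{jh}=O(\nu^2)\quad(j,h\ge2,\ j\neq h).$$
Apply $f$ coordinatewise on $E$, and put $m=u^\top f(u)-(u^\top Y)^\rho$. Then $m_1=m+O(\nu)$, and $m_j=f(1)+O(\nu)$ for $j\ge2$. Substitution in (2) gives
$$\dot u=f(u)-(u^\top Y)^pY-mu+O(\nu),\qquad \dot Y=-f(1)Y+O(\nu),$$
$$\dot y=-my+O(\nu),\qquad \dot z=-f(1)z+O(\nu).$$
By Grönwall's inequality, on each bounded time interval the solution tends to that of the system without error terms.

In that limit $y=z=0$, $Y=e^{-f(1)t}Y_0$, and $u=\cos\psi\,e_1+\sin\psi\,e_{n+1}$. Here $\psi(0)=0$ and
$$\dot\psi=f(\sin\psi)\cos\psi-f(\cos\psi)\sin\psi+\|Y\|^\rho\cos^p(\psi+\tfrac\pi8)\sin(\psi+\tfrac\pi8).$$
For $t\le1$ and $0\le\psi\le\pi/3$, this is at least $cR^\rho-C$. Fix $R$ so large that $\psi$ reaches $\pi/3$ before time 1. The interval $[\pi/3,\pi/2]$ is forward invariant, since $\dot\psi>0$ at its left end and $\dot\psi<0$ at its right end. Choose $t_0\ge1$ with $\|Y(t_0)\|^\rho\le\varphi^\rho/2$.

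Now assign teacher $n+1$ to student 1. At time $t_0$ the true solution satisfies $\sin\theta_1\le\frac12+o(1)<\varphi$ and $\sin\theta_j=O(\nu)$ for $j\ge2$. Moreover,
$$\lambda\Phi\le\varphi^\rho+\|Y(t_0)\|^\rho+o(1)<2\varphi^\rho\le\tfrac\rho2\varphi^\rho.$$
For small $\nu$, Theorem 3.2 gives $w_1\to v_{n+1}$ and $w_j\to v_j$. Since $R\nu\le2R(\lambda n)^{-1/\rho}$, the first claim follows.

By Theorem 3.2, the basins of the global minima are disjoint open sets. The set in the theorem is connected and meets two of them. It is therefore not contained in their union. □

### B.4 Proof of Proposition 3.4

Put $r=2^{-1/2}$, $u=r(e_1+e_3)$ and $z=r(e_1-e_3)$. Initialize
$$w_1=A_1u+4h^2e_2+9h^4z,\qquad w_2=A_2u+(r+h^4)e_2+hz,$$
where $A_1,A_2>0$ make these unit vectors. We fix a small $h>0$ and then let $\rho\to\infty$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\rho\to\infty$.

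We have $A_1=1-8h^4+O(h^8)$ and $A_2=r(1-h^2)+O(h^4)$. Hence $w_{11},w_{22}>r$, and
$$G:=G_{12}=r+3rh^2+O(h^4).$$

Change time by $d\tau=(w_{22}^p+|G|^p/2)\,dt$, and put $\mu=G^p/(2w_{22}^p+|G|^p)$. Suppose that $\max\{|G|,w_{22}\}$ exceeds the absolute values of the other five coordinates by $h^2/4$. Under this margin condition, (2) becomes
$$w_1'=\mu(Gw_1-w_2)+o(1),$$
$$w_2'=\mu(Gw_2-w_1)+(1-|\mu|)(e_2-w_{22}w_2)+o(1).$$
For $\tau\le3h^2$ the state moves by $O(h^2)$. Thus, for large $\rho$,
$$w_{22}'=\tfrac12+O(h^2),\qquad G'=-\tfrac{1+\mu}2+O(h^2),$$
$$u^\top w_1'=O(h^2),\qquad z^\top w_1'=-\mu h+O(h^2).$$

It follows that $w_{11},w_{13}=r+O(h^3)$, while $w_{21},w_{23}=\frac12+O(h)$ and $w_{12}=O(h^2)$. On $[0,h^2]$ we have $G\ge r+h^2$ and $w_{22}\le r+0.6h^2$, so $\mu=1-o(1)$. On $[h^2,3h^2]$ we have $w_{22}\ge r+0.4h^2$. The margin condition therefore persists, and at $\tau=3h^2$,
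$$z^\top w_1\le-h^3/2,\qquad G\le r+0.7h^2,\qquad w_{22}\ge r+1.4h^2.$$

From this point, compare with the system $w_1'=0$, $w_2'=e_2-w_{22}w_2$. Along it, $w_2$ moves on a geodesic toward $e_2$. Also $|G|$ never exceeds its starting value, because $G'=w_{12}-Gw_{22}$. The margin condition and a positive gap $w_{22}-|G|$ thus hold along this solution. Near it $\mu=o(1)$, so the true flow follows it up to $o(1)$ on bounded $\tau$-intervals. The flow therefore enters
$$D=\{w_{13}\ge0.7,\ \ |w_{11}|\le(1-h^3/2)w_{13},\ \ |w_{12}|\le0.2w_{13},\ \ \|w_2-e_2\|\le0.2\}.$$

On $D$ we have $|G|\le0.4$. In the original time, each ratio $y=w_{1l}/w_{13}$ with $l=1,2$ satisfies
$$\dot y=w_{13}^{p-1}(y^p-y)+O(0.4^p).$$
Furthermore,
$$\dot w_{13}=w_{13}^p(1-w_{13}^2-o(1))+O(0.4^p),\qquad \dot w_{22}=w_{22}^p(1-w_{22}^2)+O(0.4^p).$$
For large $\rho$ these point strictly inward on every face of $D$. So $w_{13}\ge0.7$ from then on. □

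### B.5 Proof of Theorem 3.5

We first prove a deterministic statement.

**Lemma B.1.** *There is $C_0=C_0(\sigma)$ with the following property. Let $\lambda=1$, $N\ge\max\{n,2\}$, $K\ge2$ and $b>0$. Put*
$$\Gamma=N^{1/(p-1)},\qquad k'=\max\{k,N\},\qquad \zeta=(k'N^3\Gamma^4)^{1/2}b,$$
*and assume $\zeta\le K^{-C_0}$. Let $a_i=w_{ii}(0)$ for $i\le n$, and $a_l=0$ for $l>n$. Suppose that, for all $j\ne i$ and all $l\le k$ with $l\ne i$,*
$$b/K\le a_i\le b,\qquad |G_{ij}(0)|\le b,\qquad |w_{il}(0)|\le(1-1/N)\max\{a_i,a_l\}.$$
*Put $T_i=a_i^{1-p}/(p-1)$. Then $w_{ii}$ stays positive, $w_{ii}\le1/2$ up to time $(1-1/N)T_i$, and $\sin\theta_i\le b^2$ from time $(1+1/N)T_i$ on. From time $(1+1/N)\max_iT_i$ on, $\max_i\sin\theta_i$ decays exponentially with rate at least $1/4$.*

*Proof.* Here $\lesssim$ and $O(\cdot)$ hide factors $K^{C}$, with $C$ independent of $C_0$. Taking $C_0$ large makes every $O(\zeta)$ as small as needed. Set
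$$B=8\Gamma b,\qquad M^p=(3b)^p+C_1k'B^{p+1},$$
where $C_1=C_1(\sigma)\ge1$ is fixed in Step 5. From $\Gamma^{p-1}=N$, $k'\ge N$ and the definition of $\zeta$,
$$b\le\frac{\zeta}{N^2\Gamma^2},\qquad M^p\lesssim\frac{\zeta b^{p-1}}{N^2\Gamma^2},\qquad B^p\lesssim\frac{\zeta b^{p-1}}{N\Gamma},\qquad M+B\lesssim\frac\zeta{N^2}.\tag{6}$$

Write $x_i=w_{ii}$ and $r_i=\sin\theta_i$, and define
$$H_{ij}=\sum_{l\in[d]\setminus\{i,j\}}w_{il}w_{jl}.$$
The inequalities
$$x_i\ge a_i/2,\qquad |w_{il}|\le B\ \ (l\le k,\ l\ne i),\qquad |H_{ij}|\le M\ \ (j\ne i)\tag{7}$$
hold strictly at time 0. Let $t^*\le\infty$ be the first time that one becomes an equality. We work up to time $t^*$ and show that $t^*=\infty$.

By (7),
$$|G_{ij}-H_{ij}|\le B(x_i+x_j).\tag{8}$$
Consequently $m_i=x_if(x_i)+\mu_i$, with
$$|\mu_i|\le C(k'B^{p+1}+nM^{p+1})\lesssim M^p.\tag{9}$$

Let $s_i$ be the first time that $r_i\le b^2$, and call student $i$ *settled* from then on. Put $s_l=\infty$ for $l>n$, and $\bar s_i=\min\{s_i,t^*\}$.

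**Step 1: behavior near a teacher.** Projecting (2) orthogonally to $e_i$ gives
$$\dot r_i\le-m_ir_i+Cr_i^p+C\sum_{j\ne i}|G_{ij}|^p.$$
Hence there is a constant $x_*=x_*(\sigma)\in(1/2,1)$ such that, whenever $x_i\ge x_*$,
$$\dot r_i\le-\frac{r_i}2+C\sum_{j\ne i}|G_{ij}|^p\le-\frac{r_i}2+O(\zeta b^2).\tag{10}$$
The last inequality uses (6), (8) and $p\ge3$. So a student that reaches $x_*$ stays above it, settles within time $O(\log(1/b))$, and keeps $r_i\le b^2$ afterwards.

**Step 2: the coordinate equations.** For unsettled $i$ and $l\le k$, rewrite (2) as
$$\dot w_{il}=\mathbf 1_{\{t<s_l\}}f(w_{il})-m_iw_{il}+E_{il},\tag{11}$$
where
$$E_{il}=\sum_{j\text{ settled}}\big[f(w_{ij})e_j-f(G_{ij})w_j\big]_l-\sum_{j\ne i\text{ unsettled}}f(G_{ij})w_{jl}.$$

For settled $j$ we have $\|w_j-e_j\|\le2b^2$, and so $|G_{ij}-w_{ij}|\le2b^2$. The vector in brackets equals
$$(f(w_{ij})-f(G_{ij}))e_j-f(G_{ij})(w_j-e_j).$$
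The first sum is therefore $O(B^{p-1}b^2+nB^pb^2)=O(\zeta b^p/N)$.

By (8), the term of an unsettled $j$ in the second sum is
$$O\big(BM^p+B^{p+1}(x_i^p+x_j^p)\big)\ \text{ if } j\ne l,\qquad O\big(M^px_l+B^p(x_i^p+x_l^p)\big)\ \text{ if } j=l.\tag{12}$$
The second case does not occur when $l=i$. Thus (6) gives $|E_{ii}|\lesssim\zeta b^p$.

**Step 3: the selected overlaps.** Before settling,
$$\dot x_i=f(x_i)(1-x_i^2)-\mu_ix_i+E_{ii}.\tag{13}$$
Since $x_i\ge b/(2K)$, we have $|\mu_i|x_i\lesssim\zeta N^{-2}x_i^p$ and $|E_{ii}|\lesssim\zeta x_i^p$. So $\dot x_i\ge cx_i^p$ until $x_i=x_*$. With Step 1, this shows that the first inequality in (7) stays strict. It also gives, since $p\ge3$,
$$\bar s_i\lesssim b^{1-p},\qquad \int_0^{\bar s_i}x_i\,dt\lesssim b^{2-p},\qquad \int_0^{\bar s_i}x_i^p\,dt\lesssim\log(1/b)\le1/b.$$

Each term in (12) is present only while both students are unsettled. Integrating and using (6), we get for every $l\le k$
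$$\int_0^{\bar s_i}\big(|E_{il}|+B|\mu_i|\big)dt\lesssim\Big(\frac{\zeta b^p}N+nBM^p\Big)b^{1-p}+M^pb^{2-p}+\frac{(nB+1)B^p}b\lesssim\frac{\zeta b}N.\tag{14}$$

Dividing (13) by $x_i^p$ gives
$$\dot x_i/x_i^p=1+O\big(x_i+\zeta N^{-2}+b^{-p}|E_{ii}|\big).$$
Since $T_i\ge b^{1-p}/(p-1)$, integration shows that, as long as $x_i\le x_*$,
$$t=T_i-\frac{x_i(t)^{1-p}}{p-1}+O(\zeta T_i/N).$$
Also $1\le\log(1/b)\le b^{2-p}\lesssim\zeta T_i/N$. Hence $x_i$ cannot reach $1/2$ before time $(1-O(\zeta/N))T_i$, and
$$\bar s_i\le(1+O(\zeta/N))T_i.\tag{15}$$

**Step 4: the competing overlaps.** Fix $l\le k$ with $l\ne i$. Put $a=\max\{a_i,a_l\}$ and $s=\min\{s_i,s_l,t^*\}$. By (15),
$$s\le(1+O(\zeta/N))\frac{a^{1-p}}{p-1}.$$
The term $-x_if(x_i)w_{il}$ in (11) only decreases $|w_{il}|$. So (14) gives, for $t\le s$,
$$|w_{il}(t)|\le U(t):=\Big(1-\frac1{2N}\Big)a+\int_0^tf(|w_{il}|)\,dt'.$$
Since $\dot U\le(1+CB^2)U^p$,
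$$U(s)^{1-p}\ge a^{1-p}\Big[\Big(1-\frac1{2N}\Big)^{1-p}-1-O(\zeta/N)\Big]\ge\frac{a^{1-p}}{2N}.$$
Thus $|w_{il}|\le2\Gamma b=B/4$ up to time $s$.

If $s_l<s_i$, the attractive term in (11) is absent between these two times, and (14) gives $|w_{il}|\le B/2$ there. After $s_i$ we have $|w_{il}|\le b^2$. The second inequality in (7) therefore stays strict.

**Step 5: the overlaps between students.** If $i$ or $j$ is settled, then $|H_{ij}|\le b^2<M$. Otherwise suppose that $H_{ij}=M$ at time $t^*$. The case $H_{ij}=-M$ is the same with signs reversed.

Let $y_i,y_j$ be $w_i,w_j$ with coordinates $i$ and $j$ set to zero. By (2),
$$\begin{aligned}\dot H_{ij}={}&\sum_{l\le k,\;l\ne i,j}\big(f(w_{il})w_{jl}+f(w_{jl})w_{il}\big)-\sum_{h\ne i,j}\big(f(G_{ih})w_h^\top y_j+f(G_{jh})w_h^\top y_i\big)\\&-f(G_{ij})\big(\|y_i\|^2+\|y_j\|^2\big)-(m_i+m_j)M.\end{aligned}$$
By (7) and (8), $|w_h^\top y_i|$ and $|w_h^\top y_j|$ are at most $M+4B$. Put $x=\max\{x_i,x_j\}$. Using (9),
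$$\dot H_{ij}\le C(k'B^{p+1}+nM^{p+1})-f(G_{ij})\big(\|y_i\|^2+\|y_j\|^2\big)-x^{p+1}M,\tag{16}$$
where $C$ does not depend on $C_1$. The first term is at most $(C/C_1+CnM)M^p$. Take $C_1\ge2^{p+1}C$. Since $nM\lesssim\zeta$, that term is then less than $(M/2)^p$.

Suppose first that $x\le1/(16\Gamma)$. Then (8) gives $G_{ij}\ge M-b\ge M/2$, and $\|y_i\|^2,\|y_j\|^2\ge1/2$. The second term of (16) is at most $-(M/2)^p$, so $\dot H_{ij}<0$.

Suppose instead that $x>1/(16\Gamma)$. Since $G_{ij}\ge-2Bx$, the second term of (16) is at most $CB^px^p$. By (6), $M\ge b$ and $\Gamma^{p+1}\le N^2$,
$$\frac{M^p+B^px^p}{x^{p+1}M}\lesssim N^2M^2+\frac{\Gamma B^p}b\lesssim\zeta.$$
The last term of (16) dominates, and again $\dot H_{ij}<0$.

Both cases contradict that $t^*$ is the first time at which $H_{ij}=M$. Hence $t^*=\infty$, and the timing claims follow from Step 3.

**Step 6: convergence.** Once all students are settled, $r=\max_ir_i\le b^2$ and $|G_{ij}|\le3r$. The first inequality in (10) gives $\dot r\le-r/2+Cnr^p\le-r/4$. □

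It remains to verify the hypotheses at a random initialization.

**Lemma B.2.** *Run greedy matching on $(|Z_{il}|)$, where $Z$ is an $n\times k$ standard Gaussian matrix and $n\le k$.*

1. *The smallest selected value is at most $t$ with probability at most $6\sqrt t$.*
2. *Let $D\ge1$ and $0<2\eta D^2\le1$. Outside an event of probability $4n\eta D^2$, if all entries are at most $D$, then every unselected entry is at most $1-\eta$ times the largest selected value in its row or column.*

*Proof.* For the first claim, apply the distribution function of $|Z_{11}|$ to make the entries uniform on $[0,1]$. Let $U_1>\dots>U_n$ be the selected values, and put $U_0=1$. Given the first $s$ selections, the remaining entries are independent and uniform on $[0,U_s]$. So the ratios $U_{s+1}/U_s$ are independent maxima of $(n-s)(k-s)$ uniform variables. Therefore
$$\mathbb E\,U_n^{-1/2}\le\prod_{r\ge1}\Big(1-\frac1{2r^2}\Big)^{-1}\le\Big(1-\frac{\pi^2}{12}\Big)^{-1}<6.$$
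Markov's inequality and $\mathbb P(|Z_{11}|\le t)\le t$ give the claim.

For the second claim, run the procedure with entry $(i,l)$ replaced by 0. Let $\tau_{il}$ be the first value selected in row $i$ or column $l$. It is independent of $Z_{il}$. Almost surely, the original run selects $(i,l)$ exactly when $|Z_{il}|>\tau_{il}$. Otherwise the two runs agree, and $\tau_{il}$ is the largest selected value in that row or column.

The tail $Q(t)=\mathbb P(|Z_{11}|>t)$ satisfies the Mills ratio bound $-Q'/Q\le t+1$. So for $\tau\le D$,
$$Q((1-\eta)\tau)-Q(\tau)\le(e^{2\eta D^2}-1)Q(\tau)\le4\eta D^2Q(\tau).$$
Conditioning on $\tau_{il}$ gives
$$\mathbb P\big((1-\eta)\tau_{il}<|Z_{il}|<\tau_{il}\le D\big)\le4\eta D^2\;\mathbb P\big((i,l)\text{ is selected}\big).$$
Exactly $n$ entries are selected, so summing over $(i,l)$ proves the claim. □

*Proof of Theorem 3.5.* Write $w_i(0)=Z_i/\|Z_i\|$ with independent standard Gaussian vectors $Z_i\in\mathbb R^d$. Let $D=C\sqrt{\log(2k/\delta)}$ with $C$ large. By Gaussian and spherical concentration, with probability at least $1-\delta/2$,
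$$|Z_{il}|\le D,\qquad \big|\|Z_i\|-\sqrt d\big|\le D,\qquad |G_{ij}(0)|\le D/\sqrt d$$
for all $i$, all $l\le k$ and all $j\ne i$. Apply Lemma B.2 to the first $k$ coordinates, with $t=(\delta/24)^2$ and $\eta=\delta/(16nD^2)$. This excludes further probability at most $\delta/2$.

Set
$$b=2D/\sqrt d,\qquad N=2/\eta,\qquad K=4D(24/\delta)^2.$$
Since $k'\le32kD^2/\delta$,
$$\zeta^2\le\frac{128D^4}{\delta}\cdot\frac{k\,N^{3+4/(\rho-2)}}{d}.$$
The assumption on $d$, with a sufficiently large exponent, gives $\zeta\le K^{-C_0}$.

In particular $D/\sqrt d\le\eta/8$ by (6), so any two norms $\|Z_i\|$ have ratio at most $1+\eta/2$. After normalization the selected values lie in $[b/K,b]$. Each unselected entry is at most $1-\eta/2=1-1/N$ times the largest selected value in its row or column. By induction over the selections, the greedy matching of $(|w_{il}(0)|)$ is then the same as that of $(|Z_{il}|)$.

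Relabel the teachers and change the signs of students so that $\pi(i)=i$ and $w_{ii}(0)>0$. Lemma B.1 now applies. Since $1/N\le\delta/n$ and $b^2=4D^2/d$, it gives all the conclusions. □
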